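# Sparse Bayesian Networks with Prescribed Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

If the normalized inverse covariance matrix $\Omega\ne I$ of a linear Bayesian Network has largest eigenvalue $\lambda_1$, then the network has maximum indegree at least $\lfloor\lambda_1\rfloor$. We ask whether the remaining eigenvalues give a better bound. Let $\Omega$ be uniformly distributed over the $p\times p$ positive definite matrices with unit diagonal. Its network almost surely has maximum indegree $p-1$. We prove that, with probability tending to one, a network of maximum indegree $\lfloor\lambda_1\rfloor$ has exactly the same $p$ eigenvalues. The best spectral bound is therefore 3 or 4, with limiting probabilities of about 0.83 and 0.17. The construction is deterministic. It applies to all sufficiently long spectra in any sequence that has a smooth limiting density with negative derivative on a bounded interval $(0,b)$ and satisfies an inequality between its large and small eigenvalues.

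**Keywords:** Bayesian Network, Inverse eigenvalue problem, Eigenvalue bound, Chordal graph, Complete mixability, Random correlation matrix

**MSC:** 05C50, 15A29, 60B20, 62H22

## 1 Introduction

A Bayesian Network (BN) describes the dependence among $p$ variables through a directed acyclic graph (DAG). Many algorithms for learning the DAG need a limit $K$ on the number of parents of each vertex, so it is useful to be able to check such a limit in advance.

Duttweiler, Thurston and Almudevar [1] proposed doing this with the eigenvalues of the normalized inverse covariance matrix $\Omega$ of a linear BN. They identified $\Omega$ with a hypergraph Laplacian, which gives $\lambda_1\le K+1$, and later built a test of $K=1$ on this inequality [2]. For $K=1$ they also showed that the whole spectrum says much more than $\lambda_1$. For generic weights, it is symmetric about 1 exactly when no vertex has two parents. They closed by suggesting that further structural information might be read from the spectrum.

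This paper determines the best possible spectral lower bound on the indegree for a large class of spectra. The bound turns out to be the one already supplied by $\lambda_1$. To prove this, we must construct a network that reproduces every eigenvalue exactly and uses no more parents than $\lambda_1$ demands.

Theorem 1 gives the construction. Theorem 2 applies it to long spectra with a decreasing limiting density, under a condition on the extreme eigenvalues. Our main result, Theorem 3, treats a uniformly random $\Omega$. Here the true maximum indegree is $p-1$, but with probability tending to one the least indegree compatible with the spectrum is $\lfloor\lambda_1\rfloor\in\{3,4\}$. Theorem 4 extends this limitation to criteria that only have to be correct for generic weights.

Unit-diagonal matrices with a prescribed spectrum are classically built by plane rotations [3], without an indegree constraint. The closest sparse construction we know is spectral tetris for unit-norm frames [4]. It also passes a remainder from one step to the next, but it concerns singular Gram matrices and imposes no acyclicity. We build matrices along a tree by bordering, as Duarte [5] does for acyclic matrices with a free diagonal. We group the eigenvalues using the complete mixability theorem of Wang and Wang [6]. The new step turns such an approximate grouping into an exact realization at no cost in indegree.

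Section 2 collects background, and Section 3 proves Theorem 1. Theorems 2–4 are stated in Section 4 and proved in the appendices. Section 5 discusses what remains open.

## 2 Background

### 2.1 Linear Bayesian Networks

**Definition 1.** A *linear BN* is a random vector satisfying $X=A^TX+\epsilon$, where $A=(\beta_{ij})$ is the weighted adjacency matrix of a DAG and the $\epsilon_j$ are independent, with mean zero and variances $\sigma_j^2>0$. If $\Sigma$ is its covariance matrix, its *normalized inverse covariance matrix* is
$$\Omega=\operatorname{diag}(\Sigma^{-1})^{-1/2}\,\Sigma^{-1}\operatorname{diag}(\Sigma^{-1})^{-1/2}.$$
Its *moral graph* joins each vertex to its parents and joins any two parents of a common vertex.

Number the vertices so that parents precede children. By Theorem 1 of [1], $\Omega=HH^T$, where $H$ is upper triangular with positive diagonal and rows of unit length, and column $j$ is supported on $j$ and its parents. Conversely, any such $H$ comes from the BN with $\beta_{ij}=-H_{ij}/H_{jj}$ for $i<j$ and $\sigma_j=1/H_{jj}$.

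Since $\Omega_{ip}=H_{ip}H_{pp}$, a network whose matrix $\Omega$ has no zero entry has maximum indegree $p-1$.

**Definition 2.** A *spectrum* is a list $\lambda=(\lambda_1\ge\dots\ge\lambda_p)$ of positive numbers with sum $p$. A linear BN *realizes* $\lambda$ if these are the eigenvalues of its matrix $\Omega$. The *spectral indegree* $\kappa(\lambda)$ is the least maximum indegree of a linear BN that realizes $\lambda$.

By the Schur–Horn theorem, every spectrum belongs to a real symmetric matrix with unit diagonal, and so is realized. Thus $\kappa$ is the best lower bound on the maximum indegree that depends only on the eigenvalues.

The following is a strict form of the bound in Appendix A of [1], which extends a bound of Mulas and Reff [7].

**Lemma 1.** *If a linear BN has maximum indegree at most $K$, where $K\ge1$, then $\lambda_1<K+1$. Hence $\kappa(\lambda)\ge\lfloor\lambda_1\rfloor$ whenever $\lambda_1>1$.*

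**Proof:** For a unit vector $x$, the Cauchy–Schwarz inequality gives
$$x^T\Omega x=\sum_j\Big(\sum_iH_{ij}x_i\Big)^2\le(K+1)\sum_{i,j}H_{ij}^2x_i^2=K+1.$$
For the first $j$ with $x_j\ne0$, the inner sum has exactly one nonzero term, so the inequality is strict. $\blacksquare$

### 2.2 Matrices with Prescribed Eigenvalues

We use two classical facts [8, Section 4.3].

* **(M1)** Suppose $a_1\le d_1\le a_2\le\dots\le d_r\le a_{r+1}$. Then $\operatorname{diag}(d_1,\dots,d_r)$ can be bordered by one row and column to give a real symmetric matrix with eigenvalues $a_1,\dots,a_{r+1}$. The new diagonal entry is $\sum a_i-\sum d_i$.
* **(M2)** A real symmetric matrix of trace zero is orthogonally similar to one with zero diagonal.

We also need Cholesky factorization without fill-in [9].

**Lemma 2.** *Let $\Gamma$ be a graph on $1,\dots,p$ in which the earlier neighbors of each vertex form a clique of size at most $K$. Let $\Omega$ be positive definite with unit diagonal, and with off-diagonal entries supported on the edges of $\Gamma$. Then $\Omega$ belongs to a linear BN of maximum indegree at most $K$ whose moral graph has treewidth at most $K$.*

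**Proof:** Let $h$ be the last column of $\Omega$ divided by $\sqrt{\Omega_{pp}}$. Then $\Omega-hh^T$ has zero last row and column, and its remaining block is positive definite. This block is still supported on $\Gamma$, because $h$ is supported on a clique. Repeating the step gives $\Omega=HH^T$, with column $j$ of $H$ supported on $j$ and its earlier neighbors. The moral graph lies in $\Gamma$, which is chordal with cliques of size at most $K+1$. $\blacksquare$

### 2.3 Complete Mixability

**Lemma 3** (Wang and Wang [6]). *Let a probability distribution have mean 1, support $[0,a]$ and a nonincreasing density. If the integer $k$ satisfies $a/k\le1\le a-a/k$, then there are random variables $Y_1,\dots,Y_k$, each with this distribution, such that $Y_1+\dots+Y_k=k$ almost surely.*

## 3 The Inverse Covariance Matrix and Block Trees

Suppose the numbers $\lambda_i-1$ split into groups of size at most $K+1$, each with sum zero. Then (M2) realizes $\lambda$ by disjoint cliques. A generic spectrum has no such splitting, so we need a way to pass the error of one group to another without enlarging the cliques.

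### 3.1 Block Trees

**Definition 3.** Fix $K\ge2$. A *block* is either a single number $t$, or a list of between 3 and $K+1$ numbers in which three different positions are marked $x,y,t$, with $x\ge0\ge y$. We call $t$ the *link* of the block.

A *block tree* for $\lambda$ is a partition of the list $(\lambda_i-1)$ into blocks, together with a rooted tree on the blocks in which singletons have no children.

For a block $B$, let $f_B$ be the sum of all entries of $B$ and its descendants. In particular, $f_B=0$ at the root. Let $J_B$ be the closed interval with endpoints $t_B$ and $t_B-f_B$. If $B$ is not a singleton, put
$$m_B=x_B+y_B+\sum_{C\text{ child of }B}f_C.$$

**Definition 4.** A block tree is *admissible* if every non-singleton block $B$ satisfies the following conditions.

1. $y_B\le m_B\le x_B$.
2. The intervals $J_C$ of its children $C$ are pairwise disjoint.
3. For each child $C$,
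$$J_C\subset(y_B,m_B)\cup(x_B,\infty)\ \text{ if }f_C>0,\qquad J_C\subset(-\infty,y_B)\cup(m_B,x_B)\ \text{ if }f_C<0.$$

A block without children satisfies these conditions automatically.

**Theorem 1.** *If a spectrum has an admissible block tree, then it is realized by a linear BN of maximum indegree at most $K$ whose moral graph has treewidth at most $K$.*

**Proof:** For a non-singleton block $B$, consider the lists
$$a=\big(x_B,\ y_B,\ (t_C)_C\big),\qquad d=\big(m_B,\ (t_C-f_C)_C\big),$$
where $C$ ranges over the children of $B$. As a function of $z$, the difference $\#\{i:a_i\le z\}-\#\{i:d_i\le z\}$ equals
$$\mathbf 1_{[y_B,m_B)\cup[x_B,\infty)}+\sum_{f_C<0}\mathbf 1_{[t_C,\,t_C-f_C)}-\sum_{f_C>0}\mathbf 1_{[t_C-f_C,\,t_C)}.$$
By admissibility it takes only the values 0 and 1, so the sorted lists interlace. They also have equal sums. By (M1), we can border $\operatorname{diag}(d)$ by a coordinate $c_B$ with diagonal entry zero to obtain a matrix with eigenvalues $a$.

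Let $M$ be the direct sum of these matrices and of one $1\times1$ matrix for each entry not yet used. The unused entries are the unmarked entries and the link of the root. Thus $M$ has eigenvalues $\lambda_i-1$.

For a non-singleton $B$, let $R_B$ consist of the coordinates carrying $m_B$, $t_B-f_B$ and the unmarked entries of $B$. For a singleton, let $R_B$ consist of the coordinate carrying $t_B-f_B=0$. These sets partition the coordinates other than the $c_B$, and $|R_B|\le K$. The diagonal entries on $R_B$ add up to
$$\text{(sum of the entries of }B)+\sum_Cf_C-f_B=0.$$

Apply (M2) within each $R_B$. We obtain a matrix $M'$ with zero diagonal and the same eigenvalues. Its nonzero entries occur only within a set $R_B$, between $c_B$ and $R_B$, or between $c_B$ and $R_C$ for a child $C$ of $B$. Let $\Gamma$ be the graph of all these pairs.

List the blocks from the root downward, and for each block list $R_B$ and then $c_B$, if present. The earlier neighbors of $c_B$ form the clique $R_B$. The earlier neighbors of a vertex of $R_C$ are at most $K-1$ vertices of $R_C$, together with $c_B$ if $C$ has a parent $B$. These also form a clique. Lemma 2 now applies to $\Omega=I+M'$. $\blacksquare$

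## 4 How Much the Eigenvalues Reveal About Network Complexity

### 4.1 Spectra with a Decreasing Density

Consider a sequence of spectra whose lengths $p$ tend to infinity. We omit $p$ from the notation.

**Assumption 1.** The empirical distribution of $\lambda_1,\dots,\lambda_p$ converges weakly to a probability density $\rho$ on a bounded interval $(0,b)$. On this interval $\rho$ is continuously differentiable and $\rho'<0$. If $b$ is an integer, then also $\rho(b-)=0$.

**Assumption 2.** For a fixed integer $K\ge1$ and a fixed $c\in(0,1/K)$, and for all large $p$,
$$\lambda_i+K\lambda_{p+1-Ki}\le K+1\qquad(1\le i\le cp).\tag{1}$$

Condition (1) lets each large eigenvalue be offset by $K$ small ones of its own. It is modeled on Hoffman's inequality for graphs colorable with $K+1$ colors [10].

**Theorem 2.** *Let a sequence of spectra satisfy Assumption 1.*

*(a) Under Assumption 2, for all large $p$ the spectrum is realized by a linear BN of maximum indegree at most $K$ whose moral graph has treewidth at most $K$.*

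*(b) If $\lambda_1$ is bounded and $\lfloor\lambda_1\rfloor+1-\lambda_1$ is bounded away from zero, then $\kappa(\lambda)=\lfloor\lambda_1\rfloor$ for all large $p$.*

The proof is in Appendix A. It requires no rate of convergence and no separation between eigenvalues.

Some hypothesis on the spectrum is necessary. If $\lambda=(1+\frac1p,\dots,1+\frac1p,\frac1p)$, then $(1+\frac1p)I-\Omega$ has rank one and nonzero diagonal entries, so it has no zero entry. Hence $\kappa(\lambda)=p-1$, although $\lambda_1<2$.

### 4.2 A Uniformly Random Inverse Covariance Matrix

The possible matrices $\Omega$ are the positive definite matrices with unit diagonal. They form a bounded open subset of $\mathbb R^{p(p-1)/2}$, and "uniform" refers to Lebesgue measure on this set. Let $F_1$ be the Tracy–Widom distribution function for real matrices, so that $F_1(0)\approx0.83$.

**Theorem 3.** *Let $\Omega$ be uniform, with spectrum $\lambda$.*

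*(a) Almost surely, every linear BN with matrix $\Omega$ has maximum indegree $p-1$.*

*(b) With probability tending to one as $p\to\infty$,*
$$\kappa(\lambda)=\lfloor\lambda_1\rfloor,$$
*and this value is attained by a BN whose moral graph has treewidth at most $\lfloor\lambda_1\rfloor$.*

*(c) $P(\kappa(\lambda)=3)\to F_1(0)$ and $P(\kappa(\lambda)=4)\to1-F_1(0)$.*

Here $\lambda_1$ converges to the integer 4, so Theorem 2(b) does not suffice. The proof in Appendix B verifies (1) directly.

### 4.3 Criteria for Generic Weights

The symmetry criterion of [1] is allowed to fail on a null set of weights. One might hope to improve on $\lambda_1$ by discarding the networks of Theorem 3 as exceptional. The next result, also proved in Appendix B, rules this out.

**Definition 5.** A Borel set $\mathcal N$ of spectra of length $p$ *generically excludes indegree $K$* if, for every DAG on $p$ vertices with maximum indegree at most $K$, the weights and variances that give a spectrum in $\mathcal N$ form a Lebesgue null set.

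**Theorem 4.** *Fix $K\ge1$, and for each $p$ let $\mathcal N_p$ generically exclude indegree $K$. For uniform $\Omega$,*
$$P(\lambda\in\mathcal N_p\text{ and }\lambda_1<K+1)\to0.$$
*In particular, $P(\lambda\in\mathcal N_p)\to0$ if $K\ge4$. If $K=3$, then $\limsup P(\lambda\in\mathcal N_p)\le1-F_1(0)$, and the set $\{\lambda_1\ge4\}$ attains this value.*

## 5 Discussion and Future Work

For the spectra covered by Theorems 2(b) and 3, the indegree bound of [1] cannot be raised even by one, however the other $p-1$ eigenvalues are used. The eigenvalues here are known exactly, so more accurate estimation would not remove the obstacle. In the uniform model, the spectrum also fails to separate a complete moral graph from one of treewidth at most four.

These results leave the test of [2] and the symmetry criterion for $K=1$ intact. They are asymptotic, and we have not estimated how large $p$ must be. It would be interesting to determine $\kappa$ exactly for limiting densities that are not monotone, such as the other Marchenko–Pastur laws. Theorem 1 is available there, but Lemma 1 need not give the matching lower bound.

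## Appendix A: Theorem 2

Suppose Assumptions 1 and 2 hold, and put $k=K+1$. By (1), all eigenvalues lie in $(0,k)$. Therefore $b\le k$ and $\rho$ has mean 1. Since $\rho$ is strictly decreasing, $b>2$, and so $K\ge2$. Extend $\rho$ by zero to $[b,\infty)$, and note that $\rho(k-)=0$.

We say that a list depending on $p$ *has limit* $g$ if its counting measure, divided by $p$, converges weakly to $g(x)\,dx$. All $o(1)$ terms are uniform over the blocks.

### A.1 Splitting the Density

An eigenvalue $z$ close to $k$ will be grouped with $K$ eigenvalues close to $T(z)=(k-z)/K$. We first set aside the mass needed for this while keeping the remaining density monotone.

**Lemma A.1.** *There are a number $b'\in(2,k)$ and a function $0\le u\le\rho$, vanishing outside $(2,k)$, such that $v(x)=K^2u(k-Kx)$ and $r=\rho-u-v$ have the following properties.*

*(i) The function $\rho/2-v$ is nonnegative and nonincreasing on $(0,2]$.*

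*(ii) The function $r$ is nonincreasing on $(0,k)$, positive on $(0,b')$ and zero on $(b',k)$.*

**Proof:** Put $\rho_0=\rho(1/(2K))$ and
$$u(z)=\min\Big\{\rho(z),\ \frac{(\rho(T(z))-\rho_0)_+}{2K^2}\Big\}\qquad(1\le z<k),$$
with $u=0$ elsewhere. Then $u(z)=0$ for $z\le k-\frac12$, and $v(x)=0$ for $x\ge1/(2K)$. On $(0,1]$,
$$\tfrac12\rho(x)-v(x)=\max\Big\{\tfrac12\rho(x)-K^2\rho(k-Kx),\ \tfrac12\min(\rho(x),\rho_0)\Big\}.$$
Both expressions are nonincreasing and the second is positive. Since $v=0$ on $[1,2]$, this proves (i). It also shows that $r$ is positive and nonincreasing on $(0,2]$.

On $[1,k)$ we have
$$r(z)=\Big(\rho(z)-\frac{(\rho(T(z))-\rho_0)_+}{2K^2}\Big)_+,$$
which is nonincreasing. It is positive just beyond 2. It vanishes near $k$, because $\rho(k-)=0$ and $\rho(0+)>\rho_0$. This proves (ii). $\blacksquare$

The measure $v\,dx$ is $K$ times the image of $u\,dz$ under $T$. Since $(z-1)+K(T(z)-1)=0$, it follows that
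$$\int(x-1)\,r(x)\,dx=0.\tag{2}$$

### A.2 Forming the Blocks

Put $\tau=\min\{0.01,\ (k-b')/(2K)\}$. We use three types of zero-sum triple.

| Type | $x$ | $y$ | $t$ | $x+y$ |
|---|---|---|---|---|
| 1 | $0.6-\tau$ | $-1+\tau$ | $0.4$ | $-0.4$ |
| 2 | $0.8$ | $-0.5$ | $-0.3$ | $0.3$ |
| 3 | $0.2$ | $-0.05$ | $-0.15$ | $0.15$ |

**Lemma A.2.** *There is a constant $\theta>0$ such that, for large $p$, the list $(\lambda_i-1)$ can be partitioned into the following blocks.*

* *Path blocks: $q=\lfloor\theta p\rfloor$ triples of each type. Each has sum $o(1)$ and entries within $\tau/2$ of the tabulated values.*
* *End blocks: two singletons, with values $-0.01+o(1)$ and $0.01+o(1)$.*
* *Leaf blocks: blocks of size 1 or $k$ with sum $o(1)$. The link lies in $[-1+2\tau,\infty)$ if the sum is positive, and in $[-1,\frac12]$ otherwise.*

**Proof:** We work with the eigenvalues themselves and subtract 1 at the end.

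*Step 1: the large eigenvalues.* Choose a sublist $\Lambda$ of the eigenvalues above 2 that has limit $u$ and contains every eigenvalue above $b'$. This is possible because $0\le u\le\rho$, with $u=\rho$ on $(b',k)$. Indeed, we may cut $(2,b']$ into short intervals, select the appropriate proportion from each, and let the lengths tend to zero slowly.

Fix a large integer $s$, put $\delta=(K-1)/s$, and define
$$P_l=\big(k-(l+1)\delta,\ k-l\delta\big]\quad(0\le l<s),\qquad Q_l=\Big(\frac{(l-1)\delta}K,\ \frac{l\delta}K\Big]\quad(1\le l\le s).$$
The $P_l$ cover $(2,k]$, and the $Q_l$ lie in $(0,1)$. By Lemma A.1(i),
$$K\int_{P_l}u=\int_{Q_{l+1}}v\le\frac12\int_{Q_{l+1}}\rho.$$
As $\rho$ is strictly decreasing, this gives
$$K\int_{P_0\cup P_1}u<\int_{Q_1}\rho,\qquad K\int_{P_l}u<\int_{Q_l}\rho\quad(2\le l<s).\tag{3}$$

For $s$ large, and then $p$ large, the members of $\Lambda$ in $P_0$ are $\lambda_1,\dots,\lambda_j$ for some $j\le cp$. Give each such $\lambda_i$ the $K$ partners $\lambda_{p+1-Ki},\dots,\lambda_{p+K-Ki}$. These lie in $Q_1$ by (3), and the group has sum at most $k$ by (1). For $l\ge1$, give each member of $\Lambda$ in $P_l$ any $K$ unused partners from $Q_l$. By (3) there are enough.

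Every resulting group has sum in $[k-2\delta,k]$, and each partner of $z$ is within $2\delta/K$ of $T(z)$. Now let $s\to\infty$ sufficiently slowly with $p$. The sums lie in $[k-o(1),k]$, and the partners have limit $v$. The unused eigenvalues lie in $(0,b']$ and have limit $r$.

*Step 2: a model for the remaining groups.* Let $U,V$ be independent, with smooth densities supported in $[-\tau/8,\tau/8]$. For each type, form the random triple
$$(1+x+U,\ \ 1+y+V,\ \ 1+t-U-V),$$
whose sum is 3. Let $h$ be the sum of the nine marginal densities. It is smooth, has compact support in $(0,2)$, and satisfies $\int(x-1)h(x)\,dx=0$.

Since $\rho'$ is continuous and negative, we can choose $\theta>0$ so that $\rho/2-\theta h$ is nonincreasing on $(0,2]$. Put $w=r-\theta h$. Then
$$w=(\rho/2-v)+(\rho/2-\theta h)\ \text{ on }(0,2],\qquad w=r\ \text{ on }[2,k).$$
Hence $w$ is nonincreasing and nonnegative, with support $[0,b']$. By (2), the probability density $w/\int w$ has mean 1. Since $2<b'<k$ and $k\ge3$, Lemma 3 gives a random $k$-tuple with sum $k$ whose coordinates all have this density.

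*Step 3: matching the model to the eigenvalues.* Because $r>0$ on $(0,2]$, we can remove two unused eigenvalues $1\pm0.01+o(1)$ for the end blocks. Remove fewer than $k$ further eigenvalues, each $1+o(1)$, as singletons, so that the number left is $9q+kN$ for an integer $N$. Then $kN/p\to\int w$.

Take $q$ values of each random triple and $N$ values of the random $k$-tuple, with empirical laws converging to the respective distributions. Initial segments of almost any independent samples will do. Together, the coordinates of these target tuples lie in $[0,b']$ and have limit $\theta h+w=r$.

Match these coordinates with the remaining eigenvalues in increasing order. Both lists lie in $[0,b']$, and their common limiting density is positive on $(0,b')$. Their quantile functions therefore converge uniformly to the same continuous function, so matched numbers differ by $o(1)$. Group the eigenvalues as their targets are grouped. After we subtract 1, the $3q$ triples of the three types are the required path blocks.

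*Step 4: marking the leaf blocks.* After we subtract 1, the groups from Step 1 and the $N$ further groups from Step 3 have sum $o(1)$. If the entries of such a group are all positive or all negative, then each is $o(1)$, and we break the group into singletons. Otherwise, let $x$ be its largest entry and $y$ its smallest.

If the sum is positive, let $t$ be the second largest entry. Such a group cannot come from Step 1, so $x\le b'-1$. From $x+Kt>0$ we obtain
$$t>-1+\frac{k-b'}K\ge-1+2\tau.$$
If the sum is not positive, let $t$ be the second smallest entry. Then $y+Kt\le0$ and $y>-1$, so $-1<t<1/K\le\frac12$. Singleton leaves have link $o(1)$, so they also satisfy the stated bounds. $\blacksquare$

### A.3 Proof of Theorem 2

**Proof:** For part (a), we arrange the blocks of Lemma A.2 into an admissible tree. Divide the path blocks into $q$ *rounds*, each with one block of each type. Designate one round as the first. It will receive no leaf blocks.

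*Attaching the leaves.* Each leaf block becomes a child of a path block. The type of the parent is determined by the link of the leaf and the sign of its sum, according to the middle two columns below. By Lemma A.2 these columns cover every leaf. The last column is used later.

| Parent type | Links of leaves with sum $>0$ | Links of leaves with sum $\le0$ | Approximate link of preceding path block |
|---|---|---|---|
| 1 | $[-1+2\tau,-0.45]$ | $[-0.35,-0.25]\cup[-0.1,0.5]$ | $-0.15$ |
| 2 | $[-0.45,0.25]$ | none | $0.4$ |
| 3 | $[0.25,\infty)$ | $[-1,-0.35]\cup[-0.25,-0.1]$ | $-0.3$ |

Put $L=\lceil3/\theta\rceil$. The limiting distribution has no atoms, so there is $\eta>0$ such that, for large $p$, every interval of length $2\eta$ contains at most $\theta p/3$ eigenvalues.

Attach the leaves one at a time. Avoid any parent that already has $L$ leaves, or that has a leaf whose link is within $\eta$ of the new link. This excludes at most $p/L+\theta p/3\le2\theta p/3$ of the $q-1$ candidates, so a parent is always available.

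*Ordering the rounds.* Define the weight of a round as the sum of all entries in its three blocks and their leaves. Each weight is $o(1)$, since $L$ is fixed. The total weight is also $o(1)$, since it is minus the sum of the two end blocks.

Starting with the first round, choose at each step a round whose weight has sign opposite to the current partial sum. If that sum is zero, choose any round. If no suitable round is left, the remaining partial sums move monotonically to the total. All partial sums are therefore $o(1)$.

List the path blocks by rounds in this order, with types $1,2,3$ within each round. Make each path block a child of the next, and let the last one be the root. Attach the negative end block to the first path block and the positive end block to the root. Then every path block $C$ other than the root has
$$f_C=-0.01+o(1).\tag{4}$$

*Checking admissibility.* Only path blocks have children. For a path block $B$, the numbers $x_B,y_B$ are within $\tau/2\le0.005$ of their tabulated values. By (4), $m_B$ is within $0.02+o(1)$ of the tabulated $x+y$. This gives condition 1 of Definition 4. We check conditions 2 and 3 for each kind of child.

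* **Leaf blocks.** Their intervals have length $o(1)$, and the links at a common parent are $\eta$-separated, so the intervals are disjoint. At the tabulated values of $x$, $y$ and $m=x+y$, each range of links lies in the set required by condition 3 with a margin of at least $0.05$, with one exception. The margin between $-1+2\tau$ and $y=-1+\tau$ in type 1 is $\tau$, and there $y_B$ moves by at most $\tau/2$. Thus condition 3 holds for large $p$.

* **The preceding path block.** By (4), it has $f_C<0$, and $J_C$ is within $0.015+o(1)$ of the value in the last column. Hence $J_C\subset(m_B,x_B)$ for parents of types 1 and 2, and $J_C\subset(-\infty,y_B)$ for type 3. The value in the last column is at least $0.05$ from the leaf ranges in its row, so $J_C$ meets no leaf interval.

* **End blocks.** The negative end block is the only child of a type 1 block, and its interval $[-0.01+o(1),0]$ lies in $(m_B,x_B)$. The positive end block has a parent of type 3, and its interval $[0,0.01+o(1)]$ lies in $(y_B,m_B)$. No other child of that parent has an interval meeting $(y_B,m_B)$.

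The tree is admissible, so Theorem 1 proves (a).

For (b), split the sequence according to the finitely many values of $K=\lfloor\lambda_1\rfloor$. Along each infinite part, $\lambda_1\le K+1-\varepsilon$ for a fixed $\varepsilon>0$. By Assumption 1, a positive proportion of the eigenvalues lie below $\varepsilon/K$, so (1) holds for some $c>0$. Part (a) and Lemma 1 give $\kappa(\lambda)=K$. $\blacksquare$

## Appendix B: Theorems 3 and 4

### B.1 A Gaussian Model

Put $n=p+1$. Let $Z$ be a $p\times n$ matrix of independent standard normal variables, and set $S=ZZ^T/n$ and $D=\operatorname{diag}(S)$. The matrix
$$\Omega=D^{-1/2}SD^{-1/2}$$
has density proportional to $(\det\Omega)^{(n-p-1)/2}$ [11, Section 5.1], so it is uniform. It depends only on the directions of the rows of $Z$, and is therefore independent of $D$. See [12] for a recent study of this ensemble.

We use four known results. Below, $C$ denotes constants that do not depend on $p$.

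* **(R1)** The empirical eigenvalue distribution of $S$ converges in probability to the density $\rho(x)=\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$ [13].
* **(R2)** The variable $2^{-4/3}p^{2/3}(\lambda_1(S)-4)$ converges in distribution to the continuous law $F_1$ [14].
* **(R3)** An $a\times a'$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt{a'}+t$ with probability at least $1-e^{-t^2/2}$ [15].
* **(R4)** The $l$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cl/\sqrt n$ with probability at least $1-e^{-l/C}$. See [16] and [17, Theorem 1.6].

Chi-squared tail bounds give $\|D-I\|\le C\sqrt{\log p/p}$ with probability tending to one. On this event the min-max theorem gives, uniformly in $i$,
$$\lambda_i(\Omega)=\lambda_i(S)\Big(1+O\big(\sqrt{\log p/p}\big)\Big).\tag{5}$$

### B.2 The Extreme Eigenvalues

The Tracy–Widom law for sample correlation matrices is proved in [18, 19] when $p/n$ has a limit in $(0,1)$. Our ratio tends to 1, so we include a short comparison argument.

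**Lemma B.1.** *Statement (R2) also holds for $\lambda_1(\Omega)$.*

**Proof:** Let $\xi$ and $\zeta$ be top unit eigenvectors of $S$ and $\Omega$, respectively. Put $\Delta=\log\lambda_1(S)-\log\lambda_1(\Omega)$. Using $D^{1/2}\xi$ as a test vector for $\Omega$ and $D^{-1/2}\zeta$ as one for $S$, we obtain
$$\Delta\le\xi^TD\xi-1,\qquad-\Delta\le\zeta^TD^{-1}\zeta-1.$$
Since $\zeta$ is independent of $D$, we have $E[\zeta^TD^{-1}\zeta]=n/(n-2)$. Therefore
$$E|\Delta|=2E\Delta_+-E\Delta\le2E|\xi^TD\xi-1|+\frac2{n-2}.\tag{6}$$

Write $\xi^TD\xi=\operatorname{tr}(WS)$ with $W=\operatorname{diag}(\xi_i^2)$, and put $\alpha=\sum_i\xi_i^4$. By orthogonal invariance, $\xi$ is uniform on the sphere up to sign and is independent of the eigenvalues of $S$. In particular, $E\alpha=3/(p+2)$. Given $\xi$ and these eigenvalues, the restriction of $S$ to $\xi^\perp$ is uniformly rotated. The compression of $W$ to $\xi^\perp$ has trace $1-\alpha$ and squared Frobenius norm at most $\alpha$.

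For symmetric $d\times d$ matrices $A_1,A_2$ and a Haar orthogonal matrix $O$, the variable $\operatorname{tr}(A_1OA_2O^T)$ has mean $\operatorname{tr}A_1\operatorname{tr}A_2/d$ and variance at most
$$\frac{\|A_1\|_F^2\,\|A_2\|_F^2}{d(d+1)/2-1}.$$
This is Schur orthogonality for the irreducible action on traceless symmetric matrices. Hence $\xi^TD\xi$ has conditional variance at most $C\alpha\operatorname{tr}(S^2)/p^2$ and conditional mean
$$\alpha\lambda_1(S)+(1-\alpha)\,\frac{\operatorname{tr}S-\lambda_1(S)}{p-1}.$$

We have $E\lambda_1(S)=O(1)$ by (R3), $E|\operatorname{tr}S-p|=O(1)$ and $E\operatorname{tr}(S^2)=O(p)$. It follows that $E|\xi^TD\xi-1|=O(1/p)$. By (6), $E|\Delta|=O(1/p)$, which is negligible on the scale $p^{-2/3}$. $\blacksquare$

**Lemma B.2.** *There is $c>0$ such that, with probability tending to one, the spectrum of $\Omega$ has $\lfloor\lambda_1\rfloor\in\{3,4\}$ and satisfies (1) with $K=\lfloor\lambda_1\rfloor$.*

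**Proof:** Each of the next three estimates holds with probability tending to one. First, Lemma B.1 gives
$$p^{-0.7}\le|\lambda_1-4|\le\tfrac12.\tag{7}$$

Second, by interlacing, $n\lambda_i(S)$ is at most the squared norm of the matrix formed by the first $n-i$ rows of $Z$. Apply (R3) with $t=2\sqrt{\log p}$, take a union bound over $i$, and use (5). This gives
$$\lambda_i\le4-\frac ip+C\sqrt{\frac{\log p}p}\qquad(1\le i\le p).\tag{8}$$

Third, append a Gaussian row to $Z$ to obtain a square matrix $Z'$. The $j$th smallest eigenvalue of $ZZ^T$ is at most the $(j+1)$th smallest eigenvalue of $Z'Z'^T$. Apply (R4) with a union bound over $j\ge\sqrt p$, and use monotonicity for smaller $j$. With (5), this gives
$$\lambda_{p+1-j}\le C\Big(\frac{j^2}{p^2}+\frac1p\Big)\qquad(1\le j\le p).\tag{9}$$

If $\lambda_1\ge4$, then $K=4$ and $\lambda_i\le4.5$. For small $c$ and large $p$, (9) gives $4\lambda_{p+1-4i}\le\frac12$ whenever $i\le cp$. This proves (1).

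If $\lambda_1<4$, then $K=3$. For $i\le p^{0.6}$ and large $p$, (7) and (9) give
$$3\lambda_{p+1-3i}\le Cp^{-0.8}\le p^{-0.7}\le4-\lambda_i.$$
For $p^{0.6}<i\le cp$, with $c$ small and $p$ large, (8) and (9) give
$$3\lambda_{p+1-3i}\le C\frac{i^2}{p^2}\le\frac i{2p}\le4-\lambda_i.$$
This again proves (1). $\blacksquare$

### B.3 Proof of Theorem 3

**Proof:** Almost surely $\Omega$ has no zero entry, so (a) follows from Section 2.1.

Let $\mathcal E_p$ be the set of spectra that satisfy the conclusion of Lemma B.2 and whose empirical distribution function is uniformly within $\delta_p$ of the limit in (R1). By (R1), (5) and Lemma B.2, we can choose $\delta_p\to0$ so that $P(\lambda\in\mathcal E_p)\to1$.

We claim that, for large $p$, every member of $\mathcal E_p$ is realized with maximum indegree and moral treewidth at most $\lfloor\lambda_1\rfloor$. Otherwise, choose an exception for infinitely many $p$, and pass to a subsequence on which $K=\lfloor\lambda_1\rfloor$ is constant. The density in (R1) has negative derivative on $(0,4)$ and vanishes at 4. This subsequence therefore satisfies Assumptions 1 and 2, which contradicts Theorem 2(a).

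The claim and Lemma 1 prove (b). Part (c) follows because $P(\lambda_1<4)\to F_1(0)$ by Lemma B.1. $\blacksquare$

### B.4 Proof of Theorem 4

**Proof:** Identify a spectrum with its vector of power sums
$$(\operatorname{tr}\Omega^2,\dots,\operatorname{tr}\Omega^p)\in\mathbb R^{p-1}.$$
This identification is a homeomorphism onto its image. For a DAG $G$ of maximum indegree at most $K$, let $\Phi_G$ be the smooth map from its nonzero weights and positive variances to this vector.

The critical values of $\Phi_G$ form a null set by Sard's theorem. Near a regular point, $\Phi_G$ is a projection in suitable coordinates. Since $\Phi_G^{-1}(\mathcal N_p)$ is null, Fubini's theorem shows that $\mathcal N_p$ meets the image of such a neighborhood in a null set. Countably many neighborhoods cover the regular points, and there are finitely many DAGs. Hence $\mathcal N_p\cap\{\kappa\le K\}$ is null in $\mathbb R^{p-1}$.

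Next consider the map from the off-diagonal entries of $\Omega$ to the power sums. It is polynomial, and its image contains an open set because every spectrum occurs. By Sard's theorem it has a regular point. Its critical points thus lie in the zero set of a nonzero polynomial, so it is a submersion almost everywhere. Preimages of null sets are therefore null, and
$$P\big(\lambda\in\mathcal N_p,\ \kappa(\lambda)\le K\big)=0.$$

By Theorem 3(b), $P(\lambda_1<K+1,\ \kappa(\lambda)>K)\to0$, which proves the first assertion. The others follow from Lemmas 1 and B.1. $\blacksquare$
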